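# EXPLORATION CANNOT REPLACE BELLMAN CLOSURE IN BELLMAN-MOMENT TESTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The TQS algorithm certifies an optimal policy by testing whether the Bellman residuals of competing Q-functions correlate with the features. Its test is valid whenever $Q^\star$ is linear, but its asymptotic sample complexity $\log(1/\delta)/\Gamma^\star$ is proved under Bellman closure. We determine when exploration can compensate for missing closure. For finite, uniformly mixing MDPs with linear $Q^\star$, a unique optimal policy and at most $A\ge2$ actions per state, the threshold is exactly $\gamma^2A=1$. At or below it, uniformly random actions make the test stop. Above it, we construct a single MDP in which the projected Bellman optimality equation has a spurious solution under *every* stationary exploration policy. There the probability that the test ever stops tends to zero with $\delta$, for every adaptive exploration rule. A deterministic example with $O(\gamma^{-2})$ features and actions defeats even a simulator. Finally, replacing the features in the test by any other instruments shared by all candidates does not restore efficiency. On an instance with exponentially many actions and $1/\Gamma^\star=O_\gamma(d)$, every such self-normalized test needs $e^{\Omega(\gamma^2d)}$ transitions.

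## 1 INTRODUCTION

We ask how far the guarantees of TQS (Anonymous, 2027) extend beyond linear MDPs. That algorithm scores a candidate Q-function by the correlation between its observed Bellman residuals and the features. It stops once all candidates that contradict the recommended policy have large scores. Correctness needs only *realizability*: $Q^\star$ is linear in the features. The efficiency analysis also needs *Bellman closure*: the residual of every candidate is linear as well.

Without closure, a nonzero residual can be orthogonal to the features under the sampling distribution. The candidate is then a spurious solution of the projected Bellman equation, and no evidence accumulates against it.

For a prescribed distribution this failure is classical. A pure-exploration learner, however, chooses its distribution, and moving weight onto a suitable state-action pair exposes any given spurious candidate. One might therefore hope that some exploration policy exposes all of them. In policy evaluation this is true, since on-policy sampling works.

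We show that it is false in control, and we make three contributions.

1. **An exact threshold.** Under the ergodicity assumption of TQS, a suitable exploration rule exists for all finite realizable MDPs with at most $A\ge2$ actions if and only if $\gamma^2A\le1$ (Theorems 1 and 2). With two actions, failure begins just above $\gamma=1/\sqrt2$.
2. **Failure with a simulator.** In a deterministic MDP with $O(\gamma^{-2})$ features and actions, the stopping statistic is zero on every dataset (Theorem 3). This order of dimension is optimal.
3. **Failure of richer scores.** With many actions, any fixed instrument map can need exponentially many transitions under the self-normalized threshold. On the same instance, candidate-dependent instruments need polynomially many (Theorem 4).

In each lower bound the MDP is fixed first, and the learner may be designed with full knowledge of it. The bounds concern Bellman-moment tests, not all identification algorithms.

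### 1.1 Related work

**Projected Bellman equations.** On-policy evaluation has a unique projected fixed point (Tsitsiklis & Van Roy, 1997). Off-policy updates can diverge (Baird, 1995), and Kolter (2011) stabilizes evaluation by changing the sampling distribution. For control, Melo et al. (2008) and Chen et al. (2019) give sufficient conditions on the behavior policy. Theorem 1 is essentially their argument. Chen et al. also observe that their condition is infeasible for tabular features when $\gamma^2A\ge1$, although the solution is then still unique. Lim & Lee (2025) and Mehta & Meyn (2026) give examples in which stability or the number of solutions depends on the training policy. We know of no earlier realizable example with spurious solutions under all sampling distributions.

**Lower bounds under realizability.** Wang, Foster & Kakade (2021) and Amortila et al. (2020) prove hardness for a prescribed data distribution. Our geometrically growing features follow their error-amplification idea. Zanette (2021) lets the learner choose a batch distribution before the MDP is selected. Weisz et al. (2021) and Wang, Wang & Kakade (2021) prove exponential lower bounds for all algorithms by hiding one action among many nearly orthogonal ones. Theorems 3 and 4 borrow that device. Those bounds do not give exact spurious solutions or infinite stopping times on a fixed instance.

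**Moment restrictions.** Domínguez & Lobato (2004) show that finitely many instruments can fail to identify a conditional moment model under a given covariate distribution. Theorem 4 uses the orthogonality argument of Barron (1993) against fixed bases. Candidate-dependent test functions are familiar in RL from Antos et al. (2008).

## 2 Formal setting

We consider finite MDPs with kernel $P$, discount $\gamma\in(0,1)$, mean reward $r$ and rewards bounded in absolute value by $R_{\max}$. The available actions may depend on the state. Write $\sigma_\star=R_{\max}/(1-\gamma)$. An *exploration rule* is any nonanticipating way of choosing actions along one trajectory $(s_i,a_i,R_i)_{i\ge1}$. The stationary state-action laws of stationary policies form the polytope

$$\Omega(P)=\Big\{\omega\in\Delta(\mathcal S\times\mathcal A):\ \textstyle\sum_a\omega(s',a)=\sum_{s,a}\omega(s,a)P(s'\mid s,a)\ \ \forall s'\Big\}.$$

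**Linear realizability.** The features $\phi(s,a)$ span $\mathbb R^d$. Define

$$Q_\theta=\phi^\top\theta,\qquad V_\theta(s)=\max_aQ_\theta(s,a),\qquad e_\theta=r+\gamma PV_\theta-Q_\theta .$$

Candidates range over a compact convex set $\Theta$. The MDP is *realizable* if $Q^\star=Q_{\theta^\star}$ for some $\theta^\star\in\operatorname{int}\Theta$. We do not assume that $e_\theta$ is linear.

**Further notation.** $\mathrm{Alt}(\pi)$ is the set of $\theta\in\Theta$ for which $\pi$ is not greedy. We write $|\cdot|$ for the Euclidean norm and $\|f\|_\omega^2=\sum\omega f^2$. The rate of TQS is

$$\Gamma^\star=\sup_{\omega\in\Omega(P)}\ \inf_{\theta\in\mathrm{Alt}(\pi^\star)}\frac{\|e_\theta\|_\omega^2}{2\sigma_\star^2}.$$

## 3 Bellman-moment tests without closure

### 3.1 Score and stopping rule

Let $\psi:\mathcal S\times\mathcal A\to\mathbb R^N$ be an *instrument map*, $\psi_i=\psi(s_i,a_i)$ and $\lambda>0$. Put $Y_i(\theta)=R_i+\gamma V_\theta(s_{i+1})-Q_\theta(s_i,a_i)$ and

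$$m_t(\theta)=\sum_{i<t}\psi_iY_i(\theta),\qquad \Lambda_t=\lambda I+\sum_{i<t}\psi_i\psi_i^\top,\qquad S_t(\theta)=\frac{\|m_t(\theta)\|^2_{\Lambda_t^{-1}}}{2\sigma_\star^2}.$$

Given a recommended policy $\hat\pi_t$, called the leader, the test stops at $\tau_\delta=\inf\{t:\mathsf T(t)>\beta_t(\delta)\}$, where

$$\mathsf T(t)=\inf_{\theta\in\mathrm{Alt}(\hat\pi_t)}S_t(\theta),\qquad \beta_t(\delta)=\log\frac1\delta+\frac12\log\det(\Lambda_t/\lambda).$$

The Gibbs law $\mathbb G_t$ has density proportional to $e^{-S_t}$ times a continuous positive prior density on $\Theta$.

The analysis of TQS takes $\psi=\phi$, and its implementation appendix allows other instruments. We take $\psi=\phi$ everywhere except in Theorem 4.

### 3.2 What the score measures

Under an allocation $\omega$, the average $m_t(\theta)/t$ approaches

$$F_\omega(\theta)=\sum_{s,a}\omega(s,a)\phi(s,a)e_\theta(s,a).$$

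The equation $F_\omega(\theta)=0$ is the projected Bellman optimality equation. Thus the score sees only the $L^2(\omega)$ projection of $e_\theta$ onto the features, whereas $\Gamma^\star$ counts all of $e_\theta$. Closure makes the two coincide.

We call a zero of $F_\omega$ in $\mathrm{Alt}(\pi^\star)$ *spurious*. Such a zero is also an equilibrium of the mean dynamics of linear Q-learning and a global minimizer of the projected Bellman error.

## 4 Theory

We use the ergodicity assumption of TQS.

**Assumption A.1.** *The optimal policy is unique. Every stationary policy induces an irreducible chain, and these chains mix geometrically with common constants.*

Under this assumption, realizability implies $\Gamma^\star>0$. Indeed, some allocation has full support, and $e_\theta$ vanishes only at $\theta^\star$, which lies outside the closure of $\mathrm{Alt}(\pi^\star)$.

We first record when closure is unnecessary for stopping.

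**Theorem 1 (Small discount factors).** *Consider a realizable MDP satisfying Assumption A.1, with at most $A$ actions per state. Suppose $\gamma^2A\le1$ or $\gamma^2d<1$. Then some stationary policy depending only on $\phi$ has an allocation $\omega$ for which $\theta^\star$ is the only zero of $F_\omega$. In the first case the uniform policy works. Under this policy, if the leader is greedy for a minimizer of $S_t$, then $\mathbb E[\tau_\delta]=O(\log(1/\delta))$ as $\delta\to0$.*

Our main result shows that no exploration rule enlarges the range $\gamma^2A\le1$.

**Theorem 2 (Failure of every exploration rule).** *Let $A\ge2$ and $\gamma^2A>1$. There is a realizable MDP satisfying Assumption A.1, with at most $A$ actions per state and dimension $d=d(\gamma,A)\ge5$, such that the following holds whenever $\Theta$ contains the ball of radius $2$ around $\theta^\star$.*

1. *For every $\omega\in\Omega(P)$, the map $F_\omega$ has at least $(d-1)/2$ spurious zeros.*
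2. *There are $c,C>0$ such that, for every exploration rule and leader,*
$$\mathbb P(\mathsf T(t)>0)\le Ce^{-ct},\qquad \mathbb P(\tau_\delta<\infty)\le C\delta^c .$$
3. *For every exploration rule, $t^{-1}\log\mathbb G_t(\mathrm{Alt}(\pi^\star))\to0$ almost surely.*

Hence evidence growth, Gibbs contraction and finite expected stopping time (Theorems 2–4 of the TQS paper) all fail, although $\Gamma^\star>0$.

The construction assigns one token to each spurious candidate. At each step the surviving tokens are split at random into $A$ groups, and the learner keeps one group. A candidate's value grows by about $1/\gamma$ per step while its token survives. The features see its error only if the token survives all $n$ steps. Whatever the learner does, a typical token survives with probability $O(A^{-n})$, so this error has squared norm about $(\gamma^2A)^{-n}$. Appendix B turns these approximate solutions into exact ones, uniformly over allocations.

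That example relies on the navigation constraints. The next one does not.

**Theorem 3 (Failure on every dataset).** *For every $\gamma\in(0,1)$ there is a deterministic, communicating, realizable MDP with a unique optimal policy and $d,|\mathcal A|\le200/\gamma^2$ that has the following property. If $\Theta\supseteq\{\theta:\|Q_\theta\|_\infty\le2\}$, then $F_\omega$ has a spurious zero for every nonnegative weighting $\omega$ of the state-action pairs. Moreover, $\mathsf T(t)=0$ for every dataset and leader, even if the data come from a simulator.*

Theorem 1 shows that the order $\gamma^{-2}$ is necessary for both $d$ and $|\mathcal A|$ under Assumption A.1. The remark after its proof extends this to arbitrary weightings in communicating MDPs.

The natural response is to enlarge the instrument map. The log-determinant in the threshold then grows too quickly for this to help in general.

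**Theorem 4 (Arbitrary instruments).** *Let $\gamma\in(0,1)$ and suppose $m=\lfloor e^{\gamma^2(d-3)/576}\rfloor\ge8$. There is a realizable MDP satisfying Assumption A.1, with dimension at most $d$, at most $m+1$ actions per state, $R_{\max}=1$ and $\Theta=\{\theta:\|Q_\theta\|_\infty\le2\sigma_\star\}$, such that*

$$\Gamma^\star\ge\frac1{1536\,\sigma_\star^2d}$$

*and the following holds.*

1. *For every instrument map of any dimension, every $\lambda>0$, and every exploration rule and leader,*
$$\mathbb P(\tau_\delta\le m^{1/3})\le4\delta+m^{-1/3}.$$
2. *For any $N$ instruments and any $\omega\in\Omega(P)$, some $\theta\in\mathrm{Alt}(\pi^\star)$ has a residual whose $L^2(\omega)$ projection onto the instruments has squared norm at most $5N/m$.*
3. *A test tailored to this MDP, with a separate scalar instrument for each candidate, certifies $\pi^\star$ in expected time $O_\gamma(d\log(1/\delta)+d^3\log d)$. In every realizable MDP with the same spaces, features, discount and reward bound, it certifies wrongly with probability at most $\delta$.*

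The instruments in parts 1 and 3 may both be chosen with knowledge of the MDP. The exponential gap arises from sharing one instrument map among all candidates.

## 5 Discussion and Perspectives

Above $\gamma^2A=1$, the guarantees of TQS cannot be extended to all realizable MDPs by improving its leader, challenger or explorer. The score itself must change. Theorem 4 suggests letting the test function depend on the candidate, although its positive part does not show how to learn such functions.

Several questions remain open. Our dimension in Theorem 2 diverges as $\gamma^2A\downarrow1$. We locate the threshold in $\gamma^2d$ only up to a constant. We do not know whether Theorems 3 and 4 hold with two actions. Finally, our spurious zeros rule out global convergence to $\theta^\star$ of the mean Q-learning dynamics under a fixed allocation, but we do not claim that they attract those dynamics.

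## A Empirical moments and small discount factors

### A.1 Tools

We use two published results.

* **Optimal design** (Kiefer & Wolfowitz, 1960). Every finite $X\subset\mathbb R^d$ carries a law $\varrho$ such that $\max_{x\in X}(x^\top v)^2\le d\sum_x\varrho(x)(x^\top v)^2$ for all $v$.
* **Self-normalization** (Abbasi-Yadkori et al., 2011, Theorem 1). Let $\psi_i$ be predictable and $\zeta_i$ conditionally centered and $\sigma$-sub-Gaussian. With probability at least $1-\delta$, we have $\|\sum_{i<t}\psi_i\zeta_i\|^2_{\Lambda_t^{-1}}\le2\sigma^2\beta_t(\delta)$ for all $t$.

Let $H_t=(\psi_i^\top\Lambda_t^{-1}\psi_j)_{i,j<t}$. Its nonzero eigenvalues are $g/(\lambda+g)$, where $g$ ranges over the nonzero eigenvalues of $\sum_{i<t}\psi_i\psi_i^\top$. Therefore

$$2\sigma_\star^2S_t(\theta)=\|(Y_i(\theta))_{i<t}\|^2_{H_t},\qquad 0\preceq H_t\preceq I,\qquad \operatorname{tr}H_t\le2\beta_t(\delta).\tag{1}$$

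**Lemma 5.** *Let $\psi=\phi$. For every $\zeta>0$ there are $c,C>0$ such that the following holds for every exploration rule and every $t$. With probability at least $1-Ce^{-ct}$, some $\omega\in\Omega(P)$ satisfies*

$$\sup_{\theta\in\Theta}|m_t(\theta)/t-F_\omega(\theta)|\le\zeta,\qquad \Big\|\Lambda_t/t-\sum\omega\,\phi\phi^\top\Big\|\le\zeta .$$

*If the rule is an irreducible stationary policy $\mu$, we may take $\omega$ to be its stationary law.*

*Proof.* Let $\hat\omega$ be the empirical state-action law. Its violation of each flow equation is an average of bounded martingale differences, plus $O(1/t)$. By compactness of the simplex, small enough violations force $\hat\omega$ to be as close to $\Omega(P)$ as we wish. For a stationary policy, add the equations $\omega(s,a)=\mu(a\mid s)\sum_b\omega(s,b)$, whose violations have the same form.

Next, $m_t(\theta)-(t-1)F_{\hat\omega}(\theta)$ equals

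$$\sum_{i<t}\psi_i\big(R_i-r(s_i,a_i)\big)+\gamma\sum_{s'}V_\theta(s')\sum_{i<t}\psi_i\big(\mathbf 1\{s_{i+1}=s'\}-P(s'\mid s_i,a_i)\big).$$

This combines finitely many martingales with bounded increments, using coefficients bounded on $\Theta$. Apply Azuma–Hoeffding to all of these martingales. ∎

### A.2 Proof of Theorem 1

Use the uniform policy and set $K=A$, or use the optimal design of $\{\phi(s,a)\}_a$ at each state and set $K=d$. In both cases, every linear function $q$ of the features satisfies

$$\max_aq(s,a)^2\le K\sum_a\mu(a\mid s)q(s,a)^2.\tag{2}$$

Let $\omega$ be the stationary allocation and $\nu>0$ its state marginal. By (2), $\|q\|_\omega=0$ implies $q=0$, so $\sum\omega\,\phi\phi^\top$ is invertible.

Suppose $F_\omega(\theta)=0$. Put $q=Q_\theta-Q^\star$ and $u=V_\theta-V^\star$. Then $q+e_\theta=\gamma Pu$, the residual $e_\theta$ is orthogonal to $q$, and $|u(s)|\le\max_a|q(s,a)|$. Jensen's inequality, stationarity and (2) give

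$$\|q\|_\omega^2+\|e_\theta\|_\omega^2=\gamma^2\|Pu\|_\omega^2\le\gamma^2\sum_s\nu(s)u(s)^2\le\gamma^2K\|q\|^2_\omega .$$

If $\gamma^2K<1$, then $q=0$. If $\gamma^2A=1$ and the policy is uniform, then $\omega$ has full support and $e_\theta=0$ everywhere. Either way $\theta=\theta^\star$.

Let $\mathcal B\subset\Theta$ be the compact set on which $\pi^\star$ is not the unique greedy policy. It excludes $\theta^\star$, so $|F_\omega|$ is bounded away from zero on $\mathcal B$. By Lemma 5 with small $\zeta$, there is $c_0>0$ such that $S_t(\theta^\star)<c_0t\le\inf_{\mathcal B}S_t$, except with probability $Ce^{-ct}$. On this event $\hat\pi_t=\pi^\star$ and $\mathsf T(t)\ge c_0t$. Since $\beta_t(\delta)\le\log(1/\delta)+O(\log t)$, summing $\mathbb P(\tau_\delta>t)$ completes the proof. ∎

*Remark.* The uniqueness argument needs irreducibility only for the chosen policy, so it also covers communicating MDPs. When $\gamma^2d<1$, mix each design with a small uniform component, which keeps $\gamma^2K<1$.

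## B Spurious zeros under every exploration rule

### B.1 The token MDP

Put $\bar a=1-1/A$. Fix $\eta\in(0,1/4]$ so small that $\kappa=1/(1-\eta\bar a)$ satisfies $\kappa^2<\gamma^2A$. Then $1<\kappa\le4/3$ and $\alpha:=\kappa/A\le2/3$. For an integer $n\ge1$, chosen last, set

$$m=A^{2n},\qquad d=m+1,\qquad w_\ell=(\kappa/\gamma)^\ell,\qquad \epsilon^2=8w_n^2A^{-n}.$$

Note that $\epsilon$ decays exponentially in $n$.

Let $\mathbf u_0,\dots,\mathbf u_m$ be the standard basis of $\mathbb R^d$. There is a *rest state* $o$ with one action and feature zero. Every other state-action pair has a level $\ell\in\{0,\dots,n\}$ and carries a vector $x=(y,\mathbf 1_U)$, where $y\in\mathbb R$ and $U\subseteq[m]$ is its set of tokens. Its feature is $w_\ell x$.

* Level 0 has one state for each $(y,U)$ with $y\in\{\pm1\}$ and $U\subseteq[m]$. Its only action carries $(y,\mathbf 1_U)$.
* A pair at level $\ell<n$ carrying $(y,\mathbf 1_U)$ leads to the state $(\ell+1,y,U,\chi)$, where $\chi:U\to[A]$ is a uniformly random coloring. In that state, action $a\in[A]$ carries
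$$x^{(a)}=\big(y/A-\eta\mathbf 1\{a\ne1\},\ \mathbf 1_{\chi^{-1}(a)}\big).$$
* Every pair at level $n$ leads to $o$.
* From $o$, the next state is uniform on level 0 with probability $1-A^{-n}$. Otherwise it is uniform on the whole state space, which is finite.

Set $\theta^\star=\mathbf u_0$ and use the deterministic rewards $r=Q_{\theta^\star}-\gamma PV_{\theta^\star}$. Then $Q^\star=Q_{\theta^\star}$, and the unique optimal policy always takes action 1.

Every policy reaches $o$ within $n+1$ steps. From $o$, every state, including $o$, has positive probability. This gives irreducibility and a Doeblin condition at $n+1$ steps that is common to all policies. Thus Assumption A.1 holds.

### B.2 What every allocation leaves unexplored

Fix $\omega\in\Omega(P)$. In the rest of this appendix, $\|\cdot\|$ is the $L^2$ seminorm of $\omega/\omega(o)$ restricted to pairs other than $o$. Write $\mathbf 1_n$ and $\mathbf 1_{<n}$ for the indicators of level $n$ and of the lower levels. Let $q_k=Q_{\mathbf u_k}$.

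**Lemma 6.** *We have $|v|\le3\|Q_v\|$ for all $v\in\mathbb R^d$. Moreover, $\|\mathbf 1_nq_k\|\le\epsilon$ for at least $m/2$ indices $k\in[m]$.*

*Proof.* The measure $\omega/\omega(o)$ counts expected visits during one excursion from $o$. Each level therefore has mass at most 1. Level 0 has mass at least $1/2$, spread uniformly. For uniform $(y,U)$,

$$\mathbb E\Big(v_0y+\sum_{k\in U}v_k\Big)^2\ge v_0^2+\frac14\sum_{k\ge1}v_k^2 .$$

Hence $\|Q_v\|^2\ge|v|^2/8$.

For a random coloring of $U$, the variances of the class sizes sum to at most $m$. The largest class thus has expected size at most $|U|/A+\sqrt m$. Starting from level 0, under any policy, the expected number of tokens at level $n$ is at most $mA^{-n}+2\sqrt m=3mA^{-n}$. The other excursions contribute at most $mA^{-n}$. So $\sum_k\|\mathbf 1_nq_k\|^2\le4mw_n^2A^{-n}=m\epsilon^2/2$, and Markov's inequality concludes. ∎

### B.3 From approximate to exact zeros

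Define

$$\theta_k=\theta^\star+\mathbf u_k,\qquad h(v)=\kappa\bar a\,(v_k-\eta v_0),\qquad C_0=18\,\frac{\kappa+1}{\kappa-1},\qquad \rho=3C_0\epsilon .$$

Note that $|h(v)|\le2|v|$ and that $C_0$ does not depend on $n$. We now choose $n$ so large that

$$\epsilon\le\frac{\kappa-1}{36},\qquad \rho\le\frac\eta4,\qquad \sqrt n\,Aw_n\,\rho\, e^{-\eta^2/(16\rho^2)}\le\epsilon .\tag{3}$$

The last condition can be met because $\rho/\epsilon$ is constant and the exponential factor decays doubly exponentially in $n$. This choice does not depend on $\omega$.

**Lemma 7.** *For $|v|\le\rho$, on all pairs other than $o$,*

$$e_{\theta_k+v}=-\mathbf 1_nq_k+\mathbf 1_{<n}\big(\alpha Q_v+h(v)q_k\big)-Q_v+\mathcal R(v),$$

*where $\mathcal R$ is continuous in $v$ and $\|\mathcal R(v)\|\le\epsilon$.*

*Proof.* At level $n$ the next state has value zero for every parameter. The residual there is $Q^\star-Q_{\theta_k+v}=-q_k-Q_v$, so the identity holds with $\mathcal R=0$.

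Now take a pair at level $\ell<n$ carrying $x=(y,\mathbf 1_U)$. In the next state, let $a'=\chi(k)$ if $k\in U$, and $a'=1$ otherwise. For all $a\ne a'$,

$$(x^{(a)}-x^{(a')})^\top\theta_k\le-\eta,\tag{4}$$

so $a'$ is greedy for $\theta_k$. Averaging over the coloring gives

$$\mathbb E\,x^{(a')}=x/A+\mathbf 1\{k\in U\}\,\bar a\,(\mathbf u_k-\eta\mathbf u_0).$$

The next state has optimal value $w_{\ell+1}y/A$, and $\gamma w_{\ell+1}=\kappa w_\ell$. Therefore

$$\gamma P(V_{\theta_k}-V^\star)=\kappa(1-\eta\bar a)q_k=q_k,\qquad \gamma w_{\ell+1}\,\mathbb E\,x^{(a')\top}v=\alpha Q_v+h(v)q_k .$$

The first equation says that $e_{\theta_k}=0$ at this pair. The claimed identity follows with

$$\mathcal R(v)=\gamma w_{\ell+1}\,\mathbb E\max_a\,(x^{(a)}-x^{(a')})^\top(\theta_k+v)\ \ge0 .$$

Condition on $a'$ and fix $a\neq a'$. Coordinates $0$ and $k$ of $v$ contribute at most $2\rho\le\eta/2$ to the inner product. By (4), the inner product is at most $Z_a-\eta/2$, where

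$$Z_a=\sum_{j\in U\setminus\{k\}}v_j\big(\mathbf 1\{\chi(j)=a\}-\mathbf 1\{\chi(j)=a'\}\big).$$

The summands are independent, centered and bounded by $|v_j|$. Thus $\mathbb EZ_a^2\le\rho^2$, and Hoeffding's inequality gives $\mathbb P(Z_a>\eta/2)\le e^{-\eta^2/(8\rho^2)}$. Cauchy–Schwarz and a sum over $a$ yield $\mathcal R(v)\le Aw_n\rho\,e^{-\eta^2/(16\rho^2)}$. The levels below $n$ have total mass at most $n$, so (3) concludes. ∎

**Lemma 8 (Zeros that survive perturbation).** *Suppose $\|\mathbf 1_nq_k\|\le\epsilon$, and let $p:\Theta\to\mathbb R^d$ be continuous with $\sup|p|\le\epsilon/3$. Then $F_\omega/\omega(o)+p$ has a zero within distance $\rho$ of $\theta_k$.*

*Proof.* By Lemma 6, $\|\cdot\|$ is a norm on $\mathcal F=\{Q_v:v\in\mathbb R^d\}$. Let $\Pi$ be the orthogonal projection onto $\mathcal F$. Put $Df=\Pi(\mathbf 1_{<n}f)$ and $z=\Pi(\mathbf 1_nq_k)$. Then $\|D\|\le1$, $\|z\|\le\epsilon$ and $Dq_k=q_k-z$. Lemma 7 gives

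$$\Pi e_{\theta_k+v}=-z-Jv+\Pi\mathcal R(v),\qquad Jv:=(I-\alpha D)Q_v-h(v)(q_k-z).$$

We first show that $|v|\le C_0\|Jv\|$ for all $v$. Set $s=h(v)/(1-\alpha)$ and $v'=v-s\mathbf u_k$. Since $(I-\alpha D)q_k=(1-\alpha)q_k+\alpha z$, we have

$$(I-\alpha D)Q_{v'}=Jv-sz .$$

Lemma 6 and $\alpha\le2/3$ give $|v'|\le9(\|Jv\|+|s|\epsilon)$.

Also $(1-\alpha)s=h(v)=\kappa\bar as+h(v')$ and $\kappa\bar a+\alpha=\kappa$. Hence $(\kappa-1)s=-h(v')$, so $|s|\le2|v'|/(\kappa-1)$. The first condition in (3) now gives $|v'|\le18\|Jv\|$, and so $|v|\le|v'|+|s|\le C_0\|Jv\|$. In particular, the linear map $J:\mathbb R^d\to\mathcal F$ is bijective.

Let $\bar p(\theta)\in\mathcal F$ be defined by $\langle\bar p(\theta),Q_v\rangle=p(\theta)^\top v$ for all $v$. Lemma 6 gives $\|\bar p\|\le\epsilon$. The equation to be solved is $\Pi e_\theta+\bar p(\theta)=0$. The continuous map

$$v\longmapsto J^{-1}\big(-z+\Pi\mathcal R(v)+\bar p(\theta_k+v)\big)$$

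sends the ball $|v|\le\rho=3C_0\epsilon$ into itself. By Brouwer's theorem it has a fixed point $v$, and $\theta_k+v$ is the required zero. ∎

### B.4 Proof of Theorem 2

Consider a level-1 state with $U=\{k\}$ and $\chi(k)=2$. For every parameter within $\eta/2$ of $\theta_k$, action 2 strictly beats action 1 there. For every parameter within $\eta/2$ of $\theta_j$ with $j\ne k$, action 1 is the only greedy action there. These disjoint balls therefore lie in $\mathrm{Alt}(\pi^\star)$, and no policy is greedy for points from two different balls.

Part 1 follows from Lemmas 6 and 8 with $p=0$.

For part 2, excursions have length at most $n+2$, so $\omega(o)\ge1/(n+2)$. Apply Lemma 5 with $\zeta=\epsilon/(3(n+2))$, and then Lemma 8 with $p=(m_t/t-F_\omega)/\omega(o)$. Except with probability $Ce^{-ct}$, the empirical moment $m_t$ has exact zeros in at least $m/2\ge2$ of the balls. One of them lies in $\mathrm{Alt}(\hat\pi_t)$, so $\mathsf T(t)=0$.

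The set $\mathrm{Alt}(\hat\pi_t)$ always contains $\theta_1$ or $\theta_2$, so (1) gives $\mathsf T(t)\le C_1t$ for a constant $C_1$. The test therefore cannot stop before time $\log(1/\delta)/C_1$. Summing $Ce^{-ct}$ over later times and adjusting constants proves part 2.

For part 3, Borel–Cantelli shows that almost surely, for all large $t$, the moment $m_t$ has a zero $\vartheta_t$ within $\eta/4$ of some $\theta_k$. Since $H_t\preceq I$ and each $Y_i$ is Lipschitz, $S_t(\theta)\le C_2t|\theta-\vartheta_t|^2$. The ball of radius $t^{-1/2}$ around $\vartheta_t$ eventually lies in $\mathrm{Alt}(\pi^\star)$, and the Gibbs normalizer is at most 1. Thus $\mathbb G_t(\mathrm{Alt}(\pi^\star))\ge c_2t^{-d/2}$ for a constant $c_2>0$. ∎

## C Spurious zeros under every weighting

*Proof of Theorem 3.* Let $k=\lfloor2/\gamma\rfloor+3$, so that $\gamma(k/2-1)>1$ and $k\le5/\gamma$. Choose a prime $p\in[4k,8k]$. A *line* is a set $\{(i,ai+b):i\in[k]\}\subset[k]\times\mathbb F_p$ with $(a,b)\in\mathbb F_p^2$. Distinct lines share at most one point, and each line meets $k(p-1)$ others.

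**The MDP.** The states are the lines. The learner may stay, with reward 0 and feature 0. It may instead move to a different line $L$ that meets the current one, with reward $-1$ and feature $\mathbf 1_L$. We express the features in a basis of their span. Then $d,|\mathcal A|\le kp\le200/\gamma^2$. Any two points in different columns lie on a line, so the MDP is communicating.

The Q-values of moves form the $d$-dimensional space $\mathcal F$ of functions $L\mapsto\sum_{x\in L}\theta_x$. This space contains the constants. Hence $Q^\star$, which is $0$ for staying and $-1$ for moving, is realizable. Staying is uniquely optimal.

Translations of $(a,b)$ preserve $\mathcal F$ and act transitively on lines. The unweighted orthogonal projector onto $\mathcal F$ therefore has constant diagonal $d/p^2\le1/4$. It follows that

$$\|f\|_\infty^2\le\frac14\sum_Lf(L)^2\qquad(f\in\mathcal F).\tag{5}$$

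**The least-sampled line.** Given any weighting, let $\omega_L$ be the total weight of moves to $L$, and let $K$ minimize $\omega_L$. If $\omega_K=0$, put $h=0$. Otherwise let $h$ be the $\omega$-weighted projection onto $\mathcal F$ of the function $\delta_K(L)=\mathbf 1\{L=K\}$. In that case

$$\omega_K\sum_Lh(L)^2\le\sum_L\omega_Lh(L)^2=\omega_Kh(K).$$

Together with (5), this gives $\|h\|_\infty\le1/4$. In both cases $h-\delta_K$ is $\omega$-orthogonal to $\mathcal F$.

**The spurious zero.** Define

$$y=\frac1{\gamma k(1-h(K))-1},\qquad Q(L)=-1+\gamma y\big(|L\cap K|-kh(L)\big).$$

Then $0<y\le(3\gamma k/4-1)^{-1}<2$, $Q\in\mathcal F$ and $Q(K)=y$. For $L\ne K$,

$$|Q(L)+1|\le\frac{\gamma(1+k/4)}{3\gamma k/4-1}<1,$$

by the choice of $k$. So $\|Q\|_\infty\le2$, and moving to $K$ is the only move with positive value. The corresponding state value is $y$ at the other lines that meet $K$, and zero elsewhere. That is,

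$$V(L)=y\big(|L\cap K|-k\delta_K(L)\big).$$

The residual of a move to $L$ is therefore

$$-1+\gamma V(L)-Q(L)=\gamma yk\big(h(L)-\delta_K(L)\big).$$

This is $\omega$-orthogonal to $\mathcal F$, and staying has feature zero. Hence $Q$ is a zero of $F_\omega$. It is spurious because it strictly prefers to move at the neighbors of $K$.

Since the MDP is deterministic, $m_t=F_\omega$ when $\omega$ is the vector of sample counts. Both $Q$ and $Q^\star$ then have score zero, and no policy is greedy for both. Thus $\mathsf T(t)=0$. ∎

## D Arbitrary instruments

This appendix proves Theorem 4.

### D.1 Construction and candidates

Let $\xi=\gamma/(12-\gamma)$. Since $m\le e^{\xi^2(d-3)/4}$, random sign vectors and Hoeffding's inequality provide unit vectors $v_1,\dots,v_m\in\mathbb R^{d-3}$ with $|v_j^\top v_k|\le\xi$ for $j\ne k$.

Each $B\subseteq[m]$ indexes a *menu state*, whose actions are "stop" and the arms $j\in B$. It also indexes an ordinary *gate* $g_B$. There is one additional gate $g_*$, and every gate has a single action.

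Let $\nu$ give mass $1/3$ each to $g_*$, to a uniform ordinary gate and to a uniform menu. The initial state has law $\nu$. Every transition restarts from $\nu$ with probability $1/2$, and otherwise goes to the menu listed below. The features are $\phi=(1,r,p,v)$, restricted to their span.

| Pair | $r$ | $p$ | $v$ | Next menu |
|---|---|---|---|---|
| stop | $0$ | $0$ | $0$ | $\varnothing$ |
| $g_B$ | $0$ | $1/2$ | $0$ | $B$ |
| $g_*$ | $0$ | $1$ | $0$ | $[m]$ |
| arm $j$ | $-1$ | $1/2$ | $v_j$ | omits $j$; contains each $k\ne j$ independently with probability $\frac12+\frac{v_j^\top v_k}{2\xi}$ |

Rewards are deterministic. We have $V^\star=0$ and $Q^\star=r$, and stopping is uniquely optimal. The restarts give the rest of Assumption A.1.

Define $\theta_k\in\Theta$ by

$$Q_{\theta_k}=b+r+\frac\gamma4p_k,\qquad p_k=p+\frac{v^\top v_k}{2\xi},\qquad b=\frac{\gamma(3\gamma+2)}{48(1-\gamma)} .$$

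At arm $k$ we have $p_k=6/\gamma$, so that arm has value $b+1/2$. Stop has value $b$, and all other arms have smaller values. Thus $\theta_k\in\mathrm{Alt}(\pi^\star)$, and menu $B$ has value $b+\frac12\mathbf 1\{k\in B\}$. The $\nu$-average of $V_{\theta_k}$ is $b+(3\gamma+2)/24$. By the choice of $b$,

$$e_{\theta_k}=\frac\gamma4\big(\mathbb P(k\in\text{next menu})-p_k\big)=\begin{cases}\frac\gamma8\,(2\cdot\mathbf 1\{k\in B\}-1)&\text{at }g_B,\\ -3/2&\text{at arm }k,\\ 0&\text{elsewhere.}\end{cases}\tag{6}$$

Let $f_k$ denote the part of this residual supported on the ordinary gates.

### D.2 The oracle rate

Let $\varrho$ be an optimal design for the vectors $(1,v_j)$. Let $\mu$ play $j\sim\varrho$ at menu $[m]$ and stop at all other menus. Fix $\theta\in\mathrm{Alt}(\pi^\star)$ and write $e=e_\theta$. The values and residuals of stop and of the arms do not depend on the current menu. With $B$ uniform, put

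$$E^2=e(\text{stop})^2+e(g_*)^2+\mathbb E_B\,e(g_B)^2+\mathbb E_{j\sim\varrho}\,e(j)^2 .$$

From any state, the law of the pair played by $\mu$ two steps later dominates $1/12$ times each of these four distributions. So the expected squared residual at that step is at least $E^2/12$.

Let $\bar e=e-e(\text{stop})$ and $W(B)=\max_{j\in B}(Q_\theta(j)-Q_\theta(\text{stop}))_+$, with $W(\varnothing)=0$. At every pair,

$$\bar e=r+\tfrac\gamma2\,\mathbb E\,W(\text{next menu})-\big(Q_\theta-Q_\theta(\text{stop})\big).\tag{7}$$

Consequently $\bar e(g_*)-2\bar e(g_B)=\frac\gamma2\big(W([m])-2W(B)\big)$. With probability at least $1/2$, we have $W(B)=W([m])$. Taking $L^2$ norms over $B$ gives $\frac\gamma2W([m])\le4\sqrt2E\le6E$.

The function $u(j)=1+Q_\theta(j)-Q_\theta(\text{stop})$ is affine in $v_j$. It exceeds 1 somewhere because $\theta\in\mathrm{Alt}(\pi^\star)$. Hence $\|u\|_\varrho\ge d^{-1/2}$. On the other hand, (7) gives $\|u\|_\varrho\le6E+2E$. Therefore $E^2\ge1/(64d)$, and under $\mu$,

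$$\mathbb E\big[e_\theta(s_{i+2},a_{i+2})^2\,\big|\,\text{history up to }s_i\big]\ge\frac1{768\,d}.\tag{8}$$

Applying this at stationarity proves the bound on $\Gamma^\star$.

### D.3 Lower bounds

**Part 1.** Write $Y_i(\theta_k)=e_{\theta_k}(s_i,a_i)+\zeta_{i,k}$. Since $V_{\theta_k}\in[b,b+1/2]$, the noise is conditionally $\frac14$-sub-Gaussian. For each $k$, with probability at least $1-\delta$,

$$\|(\zeta_{i,k})_{i<t}\|^2_{H_t}\le\beta_t(\delta)/8\quad\text{for all }t.\tag{9}$$

By Markov's inequality, with probability at least $1-4\delta$, this fails for at most $m/4$ indices $k$.

Let $T=\lfloor m^{1/3}\rfloor$. The first $T$ ordinary gates visited have independent uniform labels. Let $X\in\{\pm1\}^{T\times m}$ list their sign vectors. Then $\mathbb E\|XX^\top/m-I\|_F^2\le T^2/m$. So $XX^\top\preceq2mI$, except with probability $m^{-1/3}$.

Work on both events and fix $t\le T$. Let $\mathbf f_k=(f_k(s_i,a_i))_{i<t}$. By (6), $\frac1m\sum_k\mathbf f_k\mathbf f_k^\top\preceq I/32$. The matrix $H_t$ is the same for all candidates, so (1) gives

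$$\frac1m\sum_k\|\mathbf f_k\|_{H_t}^2\le\frac{\operatorname{tr}H_t}{32}\le\frac{\beta_t(\delta)}{16}.$$

At most $m/4$ indices thus have $\|\mathbf f_k\|^2_{H_t}>\beta_t(\delta)/4$. Fewer than $T<m/2$ arms have been played. Hence some $k$ satisfies (9), has $\|\mathbf f_k\|^2_{H_t}\le\beta_t(\delta)/4$, and indexes an unplayed arm. For this $k$,

$$2\sigma_\star^2S_t(\theta_k)\le2\big(\tfrac18+\tfrac14\big)\beta_t(\delta),$$

so $S_t(\theta_k)<\beta_t(\delta)$. Also $S_t(\theta^\star)=0$, and no policy is greedy for both $\theta_k$ and $\theta^\star$. The test does not stop at $t$.

**Part 2.** Gates are entered only through restarts, so all ordinary gates have equal mass under any $\omega\in\Omega(P)$. The functions $f_k$ are therefore orthogonal in $L^2(\omega)$, with squared norms at most $1/64$. Let $\Pi$ project onto the instruments. Bessel's inequality, applied to each vector of an orthonormal basis of their span, gives $\sum_k\|\Pi f_k\|_\omega^2\le N/64$. By (6), $\sum_k\|e_{\theta_k}-f_k\|^2_\omega\le9/4$. Thus

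$$\sum_k\|\Pi e_{\theta_k}\|_\omega^2\le2\Big(\frac N{64}+\frac94\Big)\le5N,$$

and some $k$ satisfies the claim.

### D.4 Candidate-dependent instruments

For part 3, regard the residuals $e_\theta$ of the constructed MDP as fixed known functions. Follow $\mu$ and define

$$Z_t(\theta)=\sum_{i<t}\Big(e_\theta(s_i,a_i)Y_i(\theta)-\tfrac12e_\theta(s_i,a_i)^2\Big).$$

Certify $\pi^\star$ once $\inf_{\mathrm{Alt}(\pi^\star)}Z_t\ge\sigma_\star^2\log(1/\delta)$.

Suppose the data come from a realizable MDP in which $\pi^\star$ is not optimal. Its true parameter $\theta'$ lies in $\mathrm{Alt}(\pi^\star)$, and $Y_i(\theta')$ is conditionally centered and $\sigma_\star$-sub-Gaussian. So $\exp(Z_t(\theta')/\sigma_\star^2)$ is a nonnegative supermartingale, and Ville's inequality bounds the error probability by $\delta$.

Now suppose the data come from the constructed MDP. Below, $c$ and $C$ are positive constants depending only on $\gamma$. Each increment of $Z_t$ is bounded by $C$ and is $C$-Lipschitz in $Q_\theta$ for the supremum norm. By (8), increment $i+2$ has conditional mean at least $1/(1536d)$ given the history up to $s_i$.

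Split the indices modulo 3 and apply Azuma–Hoeffding to each class. Take a union bound over a $(c/d)$-net of $\mathrm{Alt}(\pi^\star)$ in the supremum norm, which can be chosen with at most $(Cd)^d$ points. For $t\ge Cd$ this gives

$$\mathbb P\Big(\inf_{\mathrm{Alt}(\pi^\star)}Z_t<\frac t{4000\,d}\Big)\le3(Cd)^de^{-ct/d^2}.$$

Summing the tail bounds the expected certification time by $C\big(d\log(1/\delta)+d^3\log d\big)$. ∎
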